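\documentclass{article}
\usepackage[a4paper,margin=0.75in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assum}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\triangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Optimal rates and sharp penalties for the detection\\ of point and collective anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CAPA is a penalised cost method which separates outliers from windows of unusual mean or variance. Its existing consistency theorem concerns a fixed number of short windows in data without outliers, and has suboptimal rates. We prove a finite sample theorem for the same algorithm which allows any number of windows, unbounded changes in mean and variance, and outliers. With a logarithmic penalty, a window of signal strength $\D$ is found once its length is of order $\log(n)/\D$, and the error in its end points has exponential tails on the scale $1/\D$. Both rates were previously above $\log(n)/\min(\D,\D^2)$, and we give matching lower bounds. The theorem identifies the set of consistent logarithmic penalties, which is a polygon, up to its boundary. It also shows that CAPA can be tuned to come arbitrarily close to the exact minimax constant for counting polynomially many windows with a given change in mean and variance.
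\end{abstract}

\noindent{\it Keywords:} Epidemic Changepoints, Minimax Rates, Outliers, Penalised Likelihood.

\section{Introduction}

Many data sequences follow one typical distribution except at isolated outliers, called point anomalies, and over occasional windows, called collective anomalies. \citet{FEF} proposed CAPA to find both at once. It minimises a penalised Gaussian cost in which every collective anomaly has its own mean and variance. Fitting the variance makes the method hard to analyse, because a few nearly equal observations can make the cost arbitrarily small.

Theorem 2 of \citet{FEF} shows that CAPA, with penalties of order $\log(n)^{1+\delta}$, finds the right number of collective anomalies. It locates an anomaly of signal strength $\D$ to within order $\log(n)^{1+\delta}/\min(\D,\D^2)$. The anomalies and the gaps between them must be longer than this by a further power of $\log(n)$, and no anomaly may be longer than $\sqrt n$. The proof treats the number $K$ of anomalies as fixed, and the data contain no outliers. Later extensions concern changes in mean alone. \citet{MVCAPA} allow $K$ to grow in a multivariate model. \citet{ZPE} add trend and seasonality and let the anomalies fill a small fraction of the series. Their theorem retains the factor $\log(n)^{1+\delta}$ and excludes outliers.

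More is known about other procedures for changes in mean. \citet{WYR} obtain nearly optimal rates for penalised least squares, and \citet{VFLR} and \citet{CK} remove the factor $\log(n)$ from the localisation error. \citet{ZEF} prove consistency under sharp penalties in several regression models. Exact detection constants appear in \citet{ADH}, \citet{JCL}, \citet{CW} and \citet{DW}. When the variance changes too, \citet{PSM} treat it as a nuisance, while \citet{Luo} locate changes in moments at the minimax rate by a two-stage method. The latter work measures jumps against a global bound on the scale of the data, so it cannot exploit extreme variance ratios, and it covers neither outliers nor exact constants.

To see what is missing, take a shallow dip of $\mu$ standard deviations, such as a planetary transit in a light curve. Here $\D\approx\mu^2/4$. The existing theorem for CAPA asks for more than $\mu^{-4}\log(n)$ observations in the dip and allows an error of that size. We will see that order $\mu^{-2}\log(n)$ observations suffice, and that the error is of order $\mu^{-2}$.

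Our main contribution is Theorem \ref{Thm:Main}, which gives these rates for CAPA itself, uniformly in $K$ and in the parameters, and in the presence of outliers. Its error probability is precise enough to yield two exact constants: the detection boundary for joint changes in mean and variance (Theorem \ref{Thm:Boundary}) and the range of consistent penalties (Theorem \ref{Thm:Penalties}). We also show how the $\sqrt n$ restriction can be removed. The noise is independent and Gaussian throughout, and we do not revisit the companion theorem of \citet{FEF} on classical changepoints.

Sections \ref{sec:Model} and \ref{sec:Inference} describe the model and the method, and Section \ref{sec:Theory} states the results. Theorems and propositions are proved in the appendix, and lemmata in the supplementary material which follows the references.

\section{A Model for Collective and Point Anomalies}\label{sec:Model}

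We write $(a,b]=\{a+1,\dots,b\}$ and call $a$ and $b$ its end points. Let $f_\theta$ be the normal density with parameter $\theta=(\mu,\sigma)$, and let $\KL(\theta,\theta')=\int f_\theta\log(f_\theta/f_{\theta'})$. For $n\ge2$ and $1\le t\le n$, set
\[
y_t=\mu(t)+\sigma(t)\eta_t,\qquad \eta_t\stackrel{i.i.d.}{\sim}N(0,1),\qquad
\theta(t)=(\mu(t),\sigma(t))=\begin{cases}\theta_k& t\in I_k=(s_k,e_k],\ 1\le k\le K,\\ \theta_0&\text{otherwise.}\end{cases}
\]
The anomalies $I_k$ are ordered from left to right and have lengths $L_k=e_k-s_k$. Times outside them are called typical. The \emph{true segments} are the $I_k$ and the maximal intervals of typical times. We observe $x_t=y_t$, except on a fixed set $O$ of outliers, whose values may depend on the whole of $y$. Let $G$ be the length of the longest interval which lies in one true segment and avoids $O$.

The signal strength of the $k$th anomaly is $\D_k=\D(\theta_k,\theta_0)$, where
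\[
\D(\theta,\theta')=\log\frac{\sigma^2+\sigma'^2+(\mu-\mu')^2/2}{2\sigma\sigma'}.
\]
This is the same $\D_k$ as in \citet{FEF}.

\section{Inference with CAPA}\label{sec:Inference}

Put $\Cc(x,\theta)=\log\sigma^2+(x-\mu)^2/\sigma^2$. For $|I|\ge2$, let $\tilde\Cc(I)$ be the minimum of $\sum_{t\in I}\Cc(x_t,\theta)$, attained at the sample mean and standard deviation $\bar\theta_I=(\bar x_I,\bar\sigma_I)$. Then
\begin{equation}\label{eq:KL}
\sum_{t\in I}\Cc(x_t,\theta)=\tilde\Cc(I)+2|I|\,\KL(\bar\theta_I,\theta).
\end{equation}
CAPA takes an estimate $\hat\theta_0=(\hat\mu,\hat\sigma)$ of $\theta_0$, penalties $\beta,\beta'>0$, a minimum length $l\ge2$ and a constant $\gamma\in[e^{-\beta'},1]$. An observation outside the fitted windows costs
\[
\Bc(x)=\min\left\{\Cc(x,\hat\theta_0),\ 1+\log\left(\gamma\hat\sigma^2+(x-\hat\mu)^2\right)+\beta'\right\}.
\]
We say that $t$ is \emph{flagged} if the second term is strictly smaller at $x_t$. By dynamic programming, CAPA finds disjoint windows $\hat I_j=(\hat s_j,\hat e_j]$, $1\le j\le\hat K$, of length at least $l$, which minimise
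\[
\sum_{t\notin\cup_j\hat I_j}\Bc(x_t)+\sum_{j=1}^{\hat K}\left[\tilde\Cc(\hat I_j)+\beta\right].
\]
The flagged times outside these windows form the set $\hat O$. When $\hat K=K$, we write $r_k=|\hat s_k-s_k|+|\hat e_k-e_k|$. The saving offered by the $k$th true anomaly is $S_k=\sum_{t\in I_k}\Bc(x_t)-\tilde\Cc(I_k)$.

\section{Theory for Changes in Mean and Variance}\label{sec:Theory}

We first state the main theorem for an arbitrary estimator $\hat\theta_0$. We then discuss the choice of that estimator, the optimality of the rates, and the penalties.

\subsection{Consistency and Localisation}

The following assumption involves constants $\epsilon\in(0,1)$ and $A\ge1$.

\begin{Assum}\label{ass}
\mbox{}\\
a) For every $k$ we have $L_k\ge l$. Moreover, either $L_k\D_k\ge A\beta$, or both $L_k\D_k\ge\epsilon\beta$ and $\D_k\le1/\epsilon$.\\
b) $s_{k+1}-e_k\ge\max\{l-1,\ A\beta/\min(\D_k,\D_{k+1})\}$ for $1\le k<K$.\\
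c) Every $t\in O$ is at distance more than $\beta$ from the rest of $O$ and from every $I_k$, and $|x_t-\mu_0|\ge A\sigma_0\sqrt\beta$.
\end{Assum}

Call the $k$th anomaly \emph{marginal} if $L_k\D_k<A\beta$, and define the events
\[
F_0=\left\{\D(\hat\theta_0,\theta_0)\le A^{-1}\min(1,\beta/G)\right\},\qquad
F_1=\left\{S_k\ge(1+\epsilon)\beta\text{ for every marginal }k\right\}.
\]
Marginal anomalies are included for the sake of the exact constant in Theorem \ref{Thm:Boundary}. If there are none, $F_1$ always holds. Finally, with $\lambda_l=1-1/l$, put
\[
p_n=e^{\epsilon\beta}\left[ne^{-\lambda_l\beta/2}+ne^{-\beta'/2}+Ke^{-\lambda_l\beta'/2}+Ke^{-(l\beta'-\beta)/2}+|O|e^{-(\beta-\beta')/2}\right].
\]

\begin{Thm}\label{Thm:Main}
For every $l\ge2$ and $\epsilon\in(0,1)$ there are positive constants $A$, $C$ and $c$, depending only on $l$ and $\epsilon$, with the following property. Under Assumption \ref{ass}, there is an event $E$ with
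\[
\Pb(E^c)\le Cp_n+\Pb(F_0^c)+\Pb(F_1^c)
\]
on which $\hat K=K$ and $\hat O=O$. Moreover,
\[
\Pb\left(E\cap\{r_k\ge r\}\right)\le Ce^{-cr\D_k}\qquad\text{for all }1\le k\le K\text{ and }r>0.
\]
\end{Thm}

Hence, if $\Pb(E)\to1$, then $r_k=O_P(1/\D_k)$ and $\max_k\D_kr_k=O_P(\log(2K))$. If also $\min_k\D_k/\log(2K)\to\infty$, every end point is recovered exactly with probability tending to one. The estimate $\hat\theta_0$ may be computed from the same data.

\subsection{Estimation of the Typical Parameters}

\citet{FEF} take $\hat\theta_0$ to be the median and the interquartile range, the latter scaled to be consistent for normal data. Let $m=|O|+\sum_kL_k$. Constants in this subsection depend only on $l$ and $\epsilon$.

\begin{Proposition}\label{Prop:Median}
Let $\hat\theta_0$ be this estimator.\\
a) There is a $c_2>0$ such that $\Pb(F_0^c)\le Ce^{-c\min(n,\beta)}$ whenever $m\le c_2n\min(1,\beta/G)^{1/2}$. For $\beta\le n$, it suffices that $m\le c_2\sqrt{n\beta}$.\\
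b) Let $O=\emptyset$, $K=1$, $I_1=(0,m]$ and $\theta_1=(\mu_0+\sigma_0,\sigma_0)$, where $m\le n/4$, $\beta\ge1$ and $m/\sqrt{n\beta}\to\infty$. With probability tending to one, CAPA declares part of the second half of the series anomalous.
\end{Proposition}

Theorem \ref{Thm:Main} and part a) contain Theorem 2 of \citet{FEF}, for fixed $K$ and with the understanding that $L_k\ge2$. Indeed, take $l=2$, $\epsilon=1/8$, $O=\emptyset$ and $\beta=\beta'=\alpha\log(n)^{1+\delta}$. For large $n$ their assumptions imply ours with no marginal anomaly, and $m\le K\sqrt n\le c_2\sqrt{n\beta}$. So $\Pb(E^c)$ decays faster than any power of $n$.

Part b) shows that longer anomalies call for a different estimator. We build one from a multiscale constraint, in the spirit of \citet{FMS}, and seeded intervals \citep{KBLM}. Let $\mathcal D$ consist of the intervals $(i2^{j-1},i2^{j-1}+2^j]\subset(0,n]$ with $i\ge0$ and $j\ge1$. Call $I\in\mathcal D$ \emph{flat} if $|J|\,\KL(\bar\theta_J,\bar\theta_I)\le C_0\log(n)$ for all $J\in\mathcal D$ contained in $I$. All flat intervals can be found in $O(n\log n)$ operations.

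\begin{Proposition}\label{Prop:Flat}
There are constants $C_0$ and $A'$ for which the following holds. Let $\hat\theta_0=\bar\theta_I$ for a longest flat interval $I$. Suppose that Assumption \ref{ass} holds, that $s_{k+1}-e_k\ge2$ and $L_k<G/9$ for all $k$, and that $A'\log(n)\le\beta\le G$. Then $\Pb(F_0^c)\le C/n$.
\end{Proposition}

The anomalies may now have lengths of order $n$, and together they may fill most of the series.

\subsection{Optimality}

The first result shows that the rates are attained by a change in variance, whatever the value of $\D$.

\begin{Proposition}\label{Prop:Lower}
Fix $\D>0$, and consider models without outliers in which every anomaly has strength $\D$. The following hold for any estimator, even if the typical and anomalous parameters are known.\\
a) If $4L\D\le\log\lfloor n/L\rfloor$, then $\Pb(\hat K\ne K)\ge1/8$ for some model with no anomaly or with one anomaly of length $L$.\\
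b) If $4g\D\le\log\lfloor n/(3g)\rfloor$, the same holds for some model with one anomaly or with two anomalies at distance $g$, all of length at least $\lfloor n/3\rfloor$.\\
c) Take any $K\ge1$ windows, each preceded by more than $2r$ typical times, where $r\in\mathbb N$. For some model with these windows, at most one of which is extended by $2r$,
\[
\Pb\left(\hat K\ne K\text{ or }\max_kr_k\ge r\right)\ge\tfrac18\min\left(1,Ke^{-8r\D}\right).
\]
\end{Proposition}

Part c) matches the bound $CKe^{-cr\D}$ given by Theorem \ref{Thm:Main}. Parts a) and b) match Assumption \ref{ass} when $\beta\asymp\log(n)$, for lengths up to $n^a$ with any fixed $a<1$.

For exact constants we let $n\to\infty$. Call a sequence of models and estimators $\hat\theta_0$ \emph{regular} if
\[
\min_k\,(s_{k+1}-e_k)\min(1,\D_k,\D_{k+1})\gg\log(n),\qquad \max(G,\log n)\,\D(\hat\theta_0,\theta_0)=o_P(\log n),
\]
and if the distances in Assumption \ref{ass}c, and the values $(x_t-\mu_0)^2/\sigma_0^2$ for $t\in O$, are uniformly $\gg\log(n)$. The condition on $\hat\theta_0$ holds if $\theta_0$ is known. By the proof of Proposition \ref{Prop:Median}, it holds for the median and interquartile range if $m=o(\sqrt{n\log n})$. We call CAPA \emph{consistent} if
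\[
\Pb\left(\hat K=K,\ \hat O=O,\ \max_k\D_kr_k\le\log(n)^2\right)\to1.
\]
For $\kappa\in(0,1)$, define
\[
\ell^*(\theta_1,\kappa)=\sup\left\{\ell:\ \ell\,\KL(\theta,\theta_0)\le1\text{ and }\ell\,\KL(\theta,\theta_1)\le\kappa\text{ for some }\theta\right\}.
\]

\begin{Thm}\label{Thm:Boundary}
Let $\kappa,\tau\in(0,1)$.\\
a) Choose $l$ and $\alpha$ with $2/\lambda_l<\alpha<2+\tau$, and let $\beta=\alpha\log(n)$ and $\beta'=\log(n)^2$. Then CAPA is consistent along every regular sequence with $O=\emptyset$, $K\le n^\kappa$, $\max_k\D_k=O(1)$ and
\[
L_k\ge(1+\tau)\,\ell^*(\theta_k,\kappa)\log(n)\qquad\text{for all }k.
\]
b) Fix known parameters $\theta_1\ne\theta_0$. For any estimator there is a regular sequence with $O=\emptyset$, $K\le n^\kappa$, $\theta_k=\theta_1$ and $L_k=\lfloor(1-\tau)\ell^*(\theta_1,\kappa)\log(n)\rfloor$, along which $\liminf\Pb(\hat K\ne K)\ge1/2$.
\end{Thm}

The tuning in a) depends on neither $\kappa$ nor the $\theta_k$. The definition of $\ell^*$ is a trade-off between error exponents of the kind studied by \citet{Hoeffding}, and $\ell^*\to1/\KL(\theta_1,\theta_0)$ as $\kappa\to0$. For a change in mean alone, the boundary takes the familiar form $\sqrt L\,|\mu_1-\mu_0|/\sigma_0=\sqrt{2\log n}+\sqrt{2\log K}$; compare \citet{DW}.

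\subsection{Penalties}

Each of the five terms of $p_n$ corresponds to a way in which CAPA does fail.

\begin{Thm}\label{Thm:Penalties}
Fix $l\ge2$ and $\kappa,\nu\in(0,1)$, and let $\beta=\alpha\log(n)$ and $\beta'=\alpha'\log(n)$. Consider the regular sequences with $K\le n^\kappa$, $|O|\le n^\nu$, $L_k\ge l$ and $\min_kL_k\D_k\gg\log(n)$. CAPA is consistent along all of them if
\[
\alpha>\frac{2l}{l-1}\qquad\text{and}\qquad
\max\left\{2,\ \frac{2\kappa l}{l-1},\ \frac{\alpha+2\kappa}{l}\right\}<\alpha'<\alpha-2\nu.
\]
If any one of these five inequalities is strictly reversed, then CAPA fails with probability tending to one along some such sequence. If only $O=\emptyset$ is allowed, the same holds without the condition $\alpha'<\alpha-2\nu$.
\end{Thm}

Proposition 2 of \citet{FEF} shows that $\alpha>4$ and $\alpha'>2$ prevent false alarms in data with no anomalies, and the factor $l/(l-1)$ is already visible in its proof. Their default choice is $(\alpha,\alpha')=(4,3)$. For $l\ge3$, Theorem \ref{Thm:Penalties} shows that this is consistent for every $\kappa$ if $\nu<1/2$, but not if $\nu>1/2$. For $l=2$ it gives equality in the first condition, a case which the theorem leaves open.

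\section{Appendix: Proofs}

By equivariance we take $\theta_0=(0,1)$ unless stated otherwise.

\subsection{Proof of Theorem \ref{Thm:Main}}

As in \citet{WYR} and \citet{VFLR}, we compare the optimal fit with local modifications of itself. Crude comparisons show that boundedly many fitted windows lie near each anomaly. A joint tail bound for these windows then reduces their number to one.

We choose constants in the following order: a small $\xi>0$, small $c_0,c_1>0$, a large $A$, and a large $\beta_0$. Generic constants $C$ and $c$ may depend on $l$, $\epsilon$ and $\xi$, and on $c_0$ and $c_1$ once these are fixed, but not on $A$. We may assume that $p_n\le1$ and $\beta\ge\beta_0$. Otherwise we take $E=\emptyset$ and enlarge the constant in the theorem, using $p_n\ge e^{-\beta/2}$. Put
\[
\beta''=\min(\beta,\beta'),\qquad\delta^2=A^{-1}\min(1,\beta/G).
\]
Since $p_n\le1$, we have $\beta\ge2\log(n)$ and $\beta''\ge\epsilon\beta$, and $\beta'\le\beta$ if $O\ne\emptyset$. Replacing $\beta'$ by $\beta''$ increases $p_n$ by at most a factor of four. Since $G\ge L_k$, we also have $\delta^2\le\D_k/(\epsilon A)$ for all $k$.

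Let $\rho_\lambda(\theta,\theta')=\int f_\theta^\lambda f_{\theta'}^{1-\lambda}$ for $0<\lambda<1$.

\begin{Lemma}\label{L:Geometry}
a) $\D(\theta,\theta'')\le2\D(\theta,\theta')+2\D(\theta',\theta'')$.\\
b) $\rho_\lambda\le e^{-\min(\lambda,1-\lambda)\D}$ and $\KL\ge\D$.\\
c) Let $d=\D(\theta,\theta_0)$. Then $\max(\sigma,1/\sigma)\le2e^d$ and $\mu^2\le8e^{2d}$. If $d\le1/\epsilon$, then $|\mu|+|\sigma-1|\le C\sqrt d$ and
\[
\Cc(x,\theta)=x^2+a_0+a_1x+a_2(x^2-1),\qquad0\le a_0\le Cd,\quad|a_1|,|a_2|\le C\sqrt d.
\]
\end{Lemma}

For a set of times $I$, define
\[
Z(I)=\sup_\theta\sum_{t\in I}\left[\Cc(y_t,\theta(t))-\Cc(y_t,\theta)\right],\qquad H(I)=\inf_\theta\sum_{t\in I}\D(\theta,\theta(t)).
\]
The next lemma is the main probabilistic tool. It holds uniformly over all sequences $\theta(t)$.

\begin{Lemma}\label{L:Maximal}
Let $l_0\ge2$ and $0<\lambda<1-1/l_0$. With constants depending only on $l_0$ and $\lambda$:\\
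a) For every interval $I_0$ with $|I_0|\ge l_0$,
\[
\Eb\max_{\text{intervals }I\supseteq I_0}\frac{|I_0|}{|I|}\exp\left\{\tfrac\lambda2Z(I)+cH(I)\right\}\le C.
\]
b) For every $u$, the maximum $Z^*(u)$ of $Z((a,b])$ over $a\le u\le b$ with $b-a\ge l_0$ satisfies $\Pb(Z^*(u)\ge z)\le C\log(n)e^{-\lambda z/2}$.
\end{Lemma}

We next remove the dependence on $\hat\theta_0$. On $F_0$, the coefficients $(a_0,a_1,a_2)$ of $\Cc(\cdot,\hat\theta_0)$ lie in the box $[0,C\delta^2]\times[-C\delta,C\delta]^2$. So $\Cc(\cdot,\hat\theta_0)$ is a convex combination of the eight deterministic quadratics $q_v$ given by the vertices of this box. For an interval $B\subset I_k$, set
\[
W(B)=\max_v\sum_{t\in B}\left[\Cc(y_t,\theta_k)-q_{k,v}(y_t)\right],\qquad
q_{k,v}(y)=\begin{cases}q_v(y)&\D_k\le c_0,\\ \min\{q_v(y),\ \log y^2+\xi\beta''\}&\D_k>c_0,\end{cases}
\]
with $W(\emptyset)=0$. We say that a random variable $U$ is \emph{light} if $\Pb(U\ge z)\le Ce^{-cz}$ for all $z>0$.

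\begin{Lemma}\label{L:Runs}
a) Fix $k$ and $u$. The probability that $W(B)+c|B|\min(\D_k,\beta)\ge z$ for some interval $B\subset I_k$ with end point $u$ is at most $Ce^{-(1-\xi)z/2}$.\\
b) For every $k$ there is a light variable $U$ such that, on $F_0$, every interval $I$ which meets $I_k$ and no other anomaly satisfies
\[
\sum_{I_k\setminus I}\left[\Cc(y_t,\theta_k)-\Cc(y_t,\hat\theta_0)\right]+\sum_{I\setminus I_k}\left[\Cc(y_t,\hat\theta_0)-y_t^2\right]\le U-c|I_k\setminus I|\D_k+C\delta^2|I\setminus I_k|.
\]
\end{Lemma}

\begin{Lemma}\label{L:Disjoint}
For $1\le i\le m$, let $\mathcal F_i$ be a fixed family of intervals, and let $T_i(J)$ be a function of $(y_t)_{t\in J}$. Suppose that $\Pb(\max_{J\in\mathcal F_i}T_i(J)\ge z)\le we^{-\lambda z/2}$ for all $z>0$, where $w\ge1$ and $\xi<\lambda\le1$. Then the probability that $\sum_iT_i(J_i)\ge z$ for some disjoint $J_i\in\mathcal F_i$, ordered from left to right, is at most $(Cw)^me^{-(\lambda-\xi)z/2}$.
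\end{Lemma}

We work on $E'=F_0\cap F_1\cap E_1\cap\dots\cap E_5$, where the events are as follows.
\begin{itemize}
\item[$E_1$:] $Z(T)\le(1-\xi)\beta$ whenever $T$ is the set of typical times in an interval and $|T|\ge l$. Also, $Z((a,b])+W((b,b'])\le(1-\xi)\beta$ whenever $s_k\le a\le b-l$ and $b\le b'\le e_k$.
\item[$E_2$:] Every interval $I$ has $|\sum_I\eta_t|+|\sum_I(\eta_t^2-1)|\le C(\sqrt{|I|\beta}+\beta)$, and has $Z(I)\le C\beta$ if $|I|\ge2$.
\item[$E_3$:] $\eta_t^2\le(1-\xi)\beta''$ and $|y_{t+1}-y_t|\ge e^{-\beta}\max(\sigma(t),\sigma(t+1))$ for all $t$.
\item[$E_4$:] $\sum_{|u-t|\le\xi\beta}\eta_u^2\le\beta-\beta'-\xi\beta$ for all $t\in O$.
\item[$E_5$:] $W(B)\le C\beta-c|B|\min(\D_k,\beta)$ for all intervals $B\subset I_k$. Also, whenever $\D_k\ge4\beta/\xi$,
\[
\sum_{t\in I_k}\left[\min\left\{\min_vq_v(y_t),\ \log y_t^2+\beta''\right\}-\Cc(y_t,\theta_k)\right]>\beta.
\]
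\end{itemize}

\begin{Lemma}\label{L:Events}
$\Pb(E_i^c)\le Cp_n$ for $1\le i\le5$. Moreover, $\Pb(E_2^c)\le Ce^{-\beta}$ for any $\beta\ge2\log(n)$.
\end{Lemma}

\begin{Lemma}\label{L:Pieces}
Let $P$ be an interval on which $\theta(t)=\theta^*=(\mu^*,\sigma^*)$. The following hold on $E'$. Part b), and part a) for $|P|\ge2$, need only $E_2$.\\
a) If $|P|\ge2$ or $\sigma\ge e^{-2\beta}\sigma^*$, then $\sum_P[\Cc(y_t,\theta)-\Cc(y_t,\theta^*)]\ge|P|\D(\theta,\theta^*)-C\beta$.\\
b) If $d=\D(\theta,\theta_0)$ and $d^*=\D(\theta^*,\theta_0)$ are at most $1/\epsilon$, then
\[
\Big|\sum_P\left[\Cc(y_t,\theta)-y_t^2\right]\Big|\le C\left(|P|d+|P|\sqrt{dd^*}+\sqrt{d|P|\beta}+\sqrt d\,\beta\right).
\]
c) If $t\notin O$ is flagged, then $t$ lies in an anomaly with $\D_k>c_0$, and $\Bc(y_t)\ge\log y_t^2+\beta'$. If an interval $B\subset I_k$ contains $N$ flagged times, then $\sum_B[\Bc(y_t)-\Cc(y_t,\theta_k)]\ge-W(B)+(1-\xi)\beta''N$.
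\end{Lemma}

Two consequences will be used repeatedly. If $I$ contains $t$ and a neighbour of $t$, neither in $O$, then $E_3$ gives $\bar\sigma_I^2\ge e^{-2\beta}\sigma(t)^2/(2n)$. So part a) applies to $\theta=\bar\theta_I$ and $\theta^*=\theta(t)$ even when $|P|=1$. Next, part b) shows that every interval $P$ of typical times which avoids $O$ satisfies
\begin{equation}\label{eq:base}
\sum_P\Bc(y_t)\le\sum_P\Cc(y_t,\hat\theta_0)\le\sum_Py_t^2+\zeta\beta,\qquad\text{where }\zeta=C/\sqrt A.
\end{equation}

From now on, a \emph{window} is a window fitted by CAPA. A \emph{run} is a maximal subinterval of an anomaly which meets no window.

\begin{Proposition}\label{P:Outliers}
On $E'$, no window meets $O$, and $O\subset\hat O$.
\end{Proposition}

\pf{Proposition \ref{P:Outliers}} Let $t\in O$, $X=|x_t|\ge A\sqrt\beta$ and $h=\lfloor\xi\beta\rfloor$. Since $\beta'\le\beta$, the time $t$ is flagged and $\Bc(x_t)\le\log X^2+2+\beta'$. Suppose that a window $I$ contains $t$.

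\textbf{Case 1:} $I\subset[t-h,t+h]$. The window contains a neighbour $u$ of $t$, and $|x_u|\le\sqrt\beta\le X/4$. Hence $\bar\sigma_I^2\ge X^2/(4\beta)\ge1$, so that $\tilde\Cc(I)\ge\log(X^2/(4\beta))$. By $E_4$ and (\ref{eq:base}),
\[
\sum_{u\in I}\Bc(x_u)\le\log X^2+2+\beta-\xi\beta+2\zeta\beta<\tilde\Cc(I)+\beta.
\]
Deleting $I$ therefore lowers the cost, which is a contradiction.

\textbf{Case 2:} $I$ contains the $h$ times on one side of $t$. Remove these times and $t$ from $I$, and also remove any remaining part shorter than $l$. This adds at most one window. All removed times other than $t$ are typical and outside $O$. Put $d=\D(\bar\theta_I,\theta_0)$ and $X=w\sqrt\beta$. Optimality, Lemma \ref{L:Pieces}a and (\ref{eq:base}) give $\Cc(x_t,\bar\theta_I)+hd\le\log X^2+C\beta$. By Lemma \ref{L:Geometry}c,
\[
\tfrac14e^{-2d}(x_t-\bar x_I)^2+(h-2)d\le2\log w+C\beta.
\]
If $e^{2d}\le w$, then $|\bar x_I|\le X/2$ and the first term is at least $w\beta/16$. Otherwise the second term is at least $\xi\beta\log(w)/4$. Both are impossible, because $w\ge A$ and $\beta\ge\beta_0$ are large.

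\medskip
A \emph{piece} is either a run or the intersection of a window with a true segment. Its \emph{loss} is its cost in the optimal fit, without the penalty $\beta$, minus $\sum\Cc(y_t,\theta(t))$ over the piece.

\begin{Proposition}\label{P:Budget}
On $E'$, if $K\ge1$, every true segment contains at most $C$ pieces, each with loss at most $C\beta$. In particular, for every window $I$ and every true segment $S$ with parameter $\theta^*$,
\begin{equation}\label{eq:budget}
|I\cap S|\,\D(\bar\theta_I,\theta^*)\le C\beta,
\end{equation}
and the runs in $I_k$ have total length at most $C_1\max(\beta/\D_k,1)$ for a constant $C_1$.
\end{Proposition}

\pf{Proposition \ref{P:Budget}} Let $R=(s_{k-1},e_{k+1}]$, with $s_0=0$ and $e_{K+1}=n$, and suppose that $J$ windows meet $R$. Remove $R$ from all windows and fit the at most three true anomalies in $R$. Also delete any remnant outside $R$ which is shorter than $l$. By Assumption \ref{ass}b, such a remnant consists of typical times, so deleting it costs at most $C\beta$ by Lemma \ref{L:Pieces}a and (\ref{eq:base}). There are at most $J+2$ typical pieces in $R$. Optimality and (\ref{eq:base}) thus give
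\begin{equation}\label{eq:total}
\sum_{\text{pieces in }R}\text{loss}\le-(1-\zeta)J\beta+C\beta.
\end{equation}

Pair each window lying inside an anomaly with the run which immediately follows it, if there is one. By $E_1$ and Lemma \ref{L:Pieces}c, each pair has loss at least $-(1-\xi)\beta$. So does each window lying inside a typical segment. Since $R$ consists of at most five true segments, this accounts for all but boundedly many pieces. Every piece has loss at least $-C\beta$, by Lemma \ref{L:Pieces} and $E_5$. The left side of (\ref{eq:total}) is therefore at least $-(1-\xi)J\beta-C\beta$.

With $\zeta\le\xi/2$ we obtain $J\le C$. So $R$ contains at most $C$ pieces, and (\ref{eq:total}) bounds the loss of each by $C\beta$. The last two claims follow from Lemma \ref{L:Pieces} and $E_5$.

\begin{Proposition}\label{P:Flat}
For small enough $c_1\le1/4$, the following holds on $E'$. If a window $I$ meets at least one anomaly, then $\D(\bar\theta_I,\theta_0)>c_1\min(1,\D_k)$ for some anomaly $I_k$ which it meets.
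\end{Proposition}

\pf{Proposition \ref{P:Flat}} Suppose not, and let $I$ meet $M\ge1$ anomalies. For each of them, Lemma \ref{L:Geometry}a gives $\D(\bar\theta_I,\theta_k)\ge\D_k/4$. So $P_k=I\cap I_k$ satisfies $|P_k|\D_k\le C\beta$, by (\ref{eq:budget}). In particular, every anomaly contained in $I$ is marginal. We claim that
\begin{equation}\label{eq:small}
\Big|\sum_{P_k}\left[\Cc(y_t,\theta)-y_t^2\right]\Big|\le C\sqrt{c_1}\,\beta\qquad\text{for }\theta\in\{\bar\theta_I,\hat\theta_0\}.
\end{equation}
For large $A$, both parameters have $\D(\theta,\theta_0)\le c_1\min(1,\D_k)$. If $\D_k\le1$, the claim follows from Lemma \ref{L:Pieces}b. If $\D_k>1$, then $|P_k|\le C\beta$, and Proposition \ref{P:Budget}, Lemma \ref{L:Geometry}c and $E_2$ give
\[
\sum_{P_k}\left(\tfrac12y_t^2-1\right)\le\sum_{P_k}\Cc(y_t,\bar\theta_I)\le C\beta+|P_k|\log\sigma_k^2+\sum_{P_k}\eta_t^2\le C\beta.
\]
The claim then follows from $|\Cc(y,\theta)-y^2|\le C\sqrt{c_1}(1+y^2)$.

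The set $T$ of typical times in $I$ satisfies $\sum_T[y_t^2-\Cc(y_t,\bar\theta_I)]\le(1-\xi)\beta$. This follows from $E_1$ if $|T|\ge l$, and from the last pointwise bound and $E_3$ otherwise. Now delete $I$ and fit every anomaly contained in it. There are at least $M-2$ of these, and each lowers the cost by at least $\epsilon\beta$ on $F_1$. By (\ref{eq:base}) and (\ref{eq:small}), the total change in cost is at most
\[
-\xi\beta-\epsilon\beta\max(M-2,0)+C(\sqrt{c_1}+\zeta)M\beta.
\]
This is negative for all $M$ once $c_1$ and $\zeta$ are small, which is a contradiction.

\medskip
Call a window a \emph{bridge} if it meets more than one anomaly. Let $\Gamma_k$ consist of $e_k$ and the points $s_k+i\lceil L_k/\beta^2\rceil$ in $[s_k,e_k]$. Then $|\Gamma_k|\le\beta^2+2$.

\begin{Proposition}\label{P:Principal}
The following hold on $E'$.\\
a) A bridge meets exactly two anomalies and covers at most $C\beta$ times of each.\\
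b) Every $I_k$ is met by a window $I=(a,b]$ which is not a bridge and which satisfies $[a,b]\cap\Gamma_k\ne\emptyset$ and $|I\setminus I_k|\le C\beta/\D_k$.
\end{Proposition}

\pf{Proposition \ref{P:Principal}} a) Let $I$ be a bridge and put $d=\D(\bar\theta_I,\theta_0)$. Every anomaly $I_k$ met by $I$ borders a gap between anomalies which is contained in $I$. By (\ref{eq:budget}) and Assumption \ref{ass}b, $d\le C\D_k/A\le c_1\D_k$. Proposition \ref{P:Flat} then forces $d>c_1$. Hence $\D_k\ge c_1A/C>1/\epsilon$, so that $k$ is not marginal. Also $\D(\bar\theta_I,\theta_k)\ge\D_k/4$, which gives
\begin{equation}\label{eq:bridge}
|I\cap I_k|\le C\beta/\D_k<L_k.
\end{equation}
Thus $I$ contains no anomaly, and a) follows.

b) A window $(a,b]$ which meets $I_k$ and has $[a,b]\cap\Gamma_k=\emptyset$ lies inside $I_k$ and is shorter than $L_k/\beta^2$.

\textbf{Case 1:} $k$ is not marginal. If $L_k\ge2C_1$, Proposition \ref{P:Budget} shows that at least half of $I_k$ is covered, by at most $C$ windows. If $L_k<2C_1$, then $\D_k\ge A\beta/(2C_1)\ge4\beta/\xi$. In that case $E_5$ and Lemma \ref{L:Pieces}c give $S_k>\beta$, so some window meets $I_k$. Either way, there is a window $I$ with $|I\cap I_k|\ge L_k/C$. It is too long to avoid $\Gamma_k$, and it is not a bridge by the first inequality of (\ref{eq:bridge}). By (\ref{eq:budget}), $\D(\bar\theta_I,\theta_k)\le C\D_k/A\le\D_k/4$. Hence $\D(\bar\theta_I,\theta_0)\ge\D_k/4$, and (\ref{eq:budget}) bounds $|I\setminus I_k|$.

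\textbf{Case 2:} $k$ is marginal. Since $S_k>\beta$, some window $I$ meets $I_k$, and we saw above that it is not a bridge. Proposition \ref{P:Flat} gives $\D(\bar\theta_I,\theta_0)\ge c_1\epsilon\D_k$, so (\ref{eq:budget}) bounds $|I\setminus I_k|$. Suppose that $[a,b]$ avoids $\Gamma_k$. Then $\D_k\le|I|\D_k\le A/\beta$. By $E_1$ and two uses of Lemma \ref{L:Pieces}b,
\[
\sum_I\Bc(y_t)-\tilde\Cc(I)\le Z(I)+\sum_I\left[\Cc(y_t,\hat\theta_0)-\Cc(y_t,\theta_k)\right]\le(1-\xi)\beta+C\sqrt{A\beta}<\beta.
\]
So deleting $I$ lowers the cost, which is a contradiction.

\medskip
For every $k$, we select one window as in part b) and call it \emph{principal}.

\begin{Proposition}\label{P:Clusters}
There is an event $E_6$ with $\Pb(E_6^c)\le Cp_n$ such that, on $E'\cap E_6$, every window is principal and $\hat O=O$.
\end{Proposition}

\pf{Proposition \ref{P:Clusters}} Every window meets an anomaly. Otherwise, by $E_1$ and (\ref{eq:base}), deleting it would change the cost by at most $(\zeta-\xi)\beta<0$.

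Join a window and an anomaly if they intersect, and consider a connected component. It has $M\ge1$ consecutive anomalies, $M$ principal windows, $M-1$ bridges and $p\ge0$ further windows. Let $j=M-1+p$ be the number of excess windows, and let $N$ be the number of flagged times in its runs. Replacing its windows by its anomalies cannot lower the cost. By Lemma \ref{L:Pieces}c and (\ref{eq:base}),
\begin{equation}\label{eq:cluster}
\sum_{\text{windows}}Z(I)+\sum_{\text{runs}}W(B)\ge j\beta+(1-\xi)\beta''N-(M+1)\zeta\beta.
\end{equation}
If $j\ge1$, then $M\le2j$ and the right side is at least $(1-\xi)j\beta$. If $j=0$ and $N\ge1$, it is at least $(1-2\xi)\beta''$. We show that both cases are unlikely.

We give every term of (\ref{eq:cluster}) an \emph{anchor}.
\begin{itemize}
\item The principal window $(a,b]$ of $I_k$ is anchored at a point of $[a,b]\cap\Gamma_k$.
\item A bridge from $I_k$ to $I_{k+1}$ is anchored at $e_k$.
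\item A further window meeting $I_k$ is anchored at its end point nearer to the principal window. This point lies in $[s_k,e_k]$, and we call it free.
\item A run in $I_k$ is anchored at its end point farther from the principal window. This is $s_k$, $e_k$, a free point, or an end point of a bridge.
\end{itemize}
The \emph{pattern} of the component records its anomalies and, from left to right, the type ($Z$ or $W$) and anchor of each term.

We now count patterns. Given $M$ and $p$, there are at most $M(2n)^{\max(p,1)}$ choices for the free points and the anomalies, because one free point determines the anomalies up to $M$ choices. By Proposition \ref{P:Budget}, there are at most $C$ terms for each anomaly $I_k$. Each has its anchor in $\Gamma_k$, within $C\beta$ of $s_k$ or $e_k$, or among the at most $C$ free points of $I_k$. Since $\max(p,1)\le j$, there are at most $(n\beta^C)^j$ possible patterns with a given $j\ge1$. There are at most $K\beta^C$ with $j=0$.

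For a fixed pattern, Lemmata \ref{L:Maximal}b and \ref{L:Runs}a allow us to apply Lemma \ref{L:Disjoint} with $\lambda=\lambda_l-\xi$, $w=C\beta$ and $m\le CM$. So the probability that some disjoint intervals with this pattern give a sum of at least $z$ is at most $\beta^{CM}e^{-(\lambda_l-2\xi)z/2}$. Let $E_6$ be the event that no possible pattern reaches its threshold, namely $(1-\xi)j\beta$ for $j\ge1$ and $(1-2\xi)\beta''$ for $j=0$. For small $\xi$ and large $\beta_0$,
\[
\Pb(E_6^c)\le\sum_{j\ge1}\left(n\beta^Ce^{-(\lambda_l-3\xi)\beta/2}\right)^j+K\beta^Ce^{-(\lambda_l-4\xi)\beta''/2}\le\sum_{j\ge1}(p_n/2)^j+Cp_n\le Cp_n.
\]
On $E'\cap E_6$, every component has $j=N=0$. Finally, $\hat O=O$ by Lemma \ref{L:Pieces}c and Proposition \ref{P:Outliers}.

\pf{Theorem \ref{Thm:Main}} Let $E=E'\cap E_6$. Lemma \ref{L:Events} and Proposition \ref{P:Clusters} give the first claim.

On $E$, put $I=\hat I_k$, $r^+=|I\setminus I_k|$ and $r^-=|I_k\setminus I|$. Then $r_k=r^++r^-$ and $r^+\le C\beta/\D_k\le CL_k$. No time in $I_k\setminus I$ is flagged, and replacing $I$ by $I_k$ cannot lower the cost. Lemma \ref{L:Runs}b and $\delta^2\le\D_k/(\epsilon A)$ therefore give
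\begin{equation}\label{eq:loc}
0\le Z(I)+U-cr^-\D_k+Cr^+\D_k/A.
\end{equation}

\textbf{Case 1:} $r^-\le L_k/4$. Then $I$ contains the fixed interval $I_0=(s_k+\lfloor L_k/4\rfloor,e_k-\lfloor L_k/4\rfloor]$, where $|I_0|\ge\max(2,L_k/2)$ and $|I|\le C|I_0|$. Lemma \ref{L:Maximal}a, with $l_0=2$ and $\lambda=1/4$, gives a light variable $U'$ with $Z(I)\le U'-cH(I)$. By Lemma \ref{L:Geometry}a,
\[
H(I)\ge\tfrac12\min(r^+,L_k/2)\D_k\ge cr^+\D_k.
\]
For large $A$, (\ref{eq:loc}) yields $cr_k\D_k\le U+U'$.

\textbf{Case 2:} $r^->L_k/4$. Then $r^+\le Cr^-$ and $r^-\D_k\ge\epsilon\beta/4$. By Lemma \ref{L:Maximal}b, there is a light variable $U''$ with $Z(I)\le\max_{u\in\Gamma_k}Z^*(u)\le U''+C\log\beta$. For large $A$ and $\beta_0$, (\ref{eq:loc}) yields $cr_k\D_k\le U+U''$.

Sums and maxima of two light variables are light, so the second claim follows.

\subsection{Proof of Proposition \ref{Prop:Median}}

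a) The empirical distribution functions of $x$ and $\eta$ differ by at most $m/n$. The latter is uniformly within $u$ of the standard normal distribution function $\Phi$ with probability at least $1-2e^{-2nu^2}$ \citep{Massart}. If $u+(m+1)/n$ is small, the sample quartiles are then within $C(u+(m+1)/n)$ of those of $\Phi$. Hence
\[
\D(\hat\theta_0,\theta_0)\le C\left(u+(m+1)/n\right)^2.
\]
Take $u=c_2\min(1,\beta/G)^{1/2}$, so that $nu^2\ge c_2^2\min(n,\beta)$. We may assume that $nu^2\ge1$. Then $(m+1)/n\le2u$, and $F_0$ follows for small $c_2$.

b) The empirical distribution function of $x$ has mean $\Phi(z)-(m/n)(\Phi(z)-\Phi(z-1))$ at $z$, and variance at most $1/n$. So $\hat\mu\ge cm/n$ with probability tending to one, while $\hat\sigma=O_P(1)$. The second half $J$ of the series has $\bar x_J=O_P(n^{-1/2})$. If CAPA treated all of $J$ as typical, fitting $J$ would save at least $|J|(\bar x_J-\hat\mu)^2/\hat\sigma^2$, by (\ref{eq:KL}). This exceeds $\beta$ with probability tending to one.

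\subsection{Proof of Proposition \ref{Prop:Flat}}

We work on $E_2$ with $2\log(n)$ in place of $\beta$. Every interval $P$ with $|P|\ge2$ contains a member of $\mathcal D$ longer than $|P|/3$. So there is an $I^*\in\mathcal D$ which consists of typical times, avoids $O$, and has $|I^*|>G/3$. By (\ref{eq:KL}) and Lemma \ref{L:Geometry}b, $\D(\bar\theta_{I^*},\theta_0)\le C\log(n)/|I^*|\le1$. For $J\subset I^*$, Lemma \ref{L:Pieces}b gives
\[
2|J|\,\KL(\bar\theta_J,\bar\theta_{I^*})=Z(J)+\sum_J\left[\Cc(y_t,\bar\theta_{I^*})-y_t^2\right]\le C\log(n).
\]
Thus $I^*$ is flat for large $C_0$, and a longest flat interval $I$ has $|I|>G/3$.

Let $P\subset I$ be an interval which avoids $O$, has constant parameter $\theta^*$, and has $|P|\ge2$. Apply flatness and $E_2$ to a longest member of $\mathcal D$ in $P$. With Lemma \ref{L:Geometry}, this gives
\begin{equation}\label{eq:flat}
|P|\,\D(\bar\theta_I,\theta^*)\le C\log(n).
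\end{equation}

Suppose that $I$ contains an outlier. Then it contains at least $\beta/7$ adjacent typical times outside $O$, so $\D(\bar\theta_I,\theta_0)\le1$ for large $A'$. The outlier and a neighbour form a $J\in\mathcal D$ with $\KL(\bar\theta_J,\bar\theta_I)\ge c\beta$, which contradicts flatness.

Suppose next that $I$ meets four true segments. Then it contains an anomaly $I_k$ and an adjacent gap between anomalies. By (\ref{eq:flat}) and Assumption \ref{ass}, $\D_k\le C\D_k\log(n)/\beta$, which is false for large $A'$.

So $I$ shares more than $G/9$ times with one true segment, which must be typical. Now (\ref{eq:flat}) gives $\D(\bar\theta_I,\theta_0)\le C\log(n)/G\le\beta/(AG)$.

\subsection{Proof of Proposition \ref{Prop:Lower}}

Choose $v=\sigma^2<1$ with $\D((0,\sigma),(0,1))=\D$. Then
\[
\left(\int\frac{f_{(0,\sigma)}^2}{f_{(0,1)}}\right)^2=\frac1{v(2-v)}\le1+\frac{(1-v)^2}v\le\left(1+\frac{(1-v)^2}{4v}\right)^4=e^{8\D}.
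\]
Let $\Pb_1,\dots,\Pb_N$ arise from a model $\Pb_0$ by changing $N(0,1)$ to $N(0,v)$ on $N$ disjoint sets of size $m$, and let $\bar\Pb$ be their average. By the Cauchy--Schwarz inequality, $\bar\Pb(F)^2\le\Pb_0(F)(1+e^{4m\D}/N)$ for every event $F$. Therefore
\[
\max\left\{\Pb_0(F),\bar\Pb(F^c)\right\}\ge\tfrac18\min\left(1,Ne^{-4m\D}\right).
\]
For a), let $\Pb_0$ have no anomaly and take $m=L$. For b), let $N(0,v)$ be the typical distribution, let $\Pb_0$ have the single anomaly $(0,n]$, and place gaps of length $m=g$ in its middle third. For c), take $N=K$ and let $\Pb_i$ extend the $i$th window to the left by $m=2r$. In each case, let $F$ be the event that the estimator errs for $\Pb_0$. On $F^c$ it errs for every $\Pb_i$, which proves the claims.

\subsection{Proof of Theorem \ref{Thm:Boundary}}

a) Since the $\D_k$ are bounded, $\ell^*(\theta_k,\kappa)\ge1/\KL(\theta_k,\theta_0)\ge c/\D_k$. So we can choose $\epsilon$ small enough that Assumption \ref{ass} holds for large $n$, that $p_n\to0$, and that $(1+2\epsilon)\alpha<2+\tau$. Regularity gives $\Pb(F_0)\to1$. By Theorem \ref{Thm:Main}, it remains to show that $\Pb(F_1)\to1$.

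With probability tending to one, $\max_ty_t^2=O(\log n)$ and no time is flagged. Then (\ref{eq:KL}) and Lemma \ref{L:Pieces}b give $S_k=2L_k\KL(\bar\theta_{I_k},\theta_0)+o_P(\log n)$, uniformly over marginal $k$. So, outside an event of vanishing probability, $S_k<(1+\epsilon)\beta$ implies
\[
L_k\KL(\bar\theta_{I_k},\theta_0)\le(1+\tau/2)\log(n).
\]
Since $L_k/((1+\tau/2)\log n)>\ell^*(\theta_k,\kappa)$, this in turn implies
\[
Z(I_k)=2L_k\KL(\bar\theta_{I_k},\theta_k)>2(1+\tau/2)\kappa\log(n).
\]
As $\min_kL_k\to\infty$, Lemma \ref{L:Maximal}a applies to $I_0=I_k$ with a fixed $\lambda$ satisfying $\lambda(1+\tau/2)>1$. The last event therefore has probability $o(n^{-\kappa})$, uniformly in $k$. A union bound completes the proof.

b) We use a standard truncation argument. Fix $\theta$ and $\theta'$, and take $N\to\infty$ independent blocks of length $L\asymp\log N$ with parameter $\theta'$. Suppose that $L\,\KL(\theta,\theta')\le a\log N$ for a fixed $a<1$. Then changing the parameter of one uniformly chosen block to $\theta$ changes the law by $o(1)$ in total variation. Indeed, the likelihood ratio is an average of $N$ independent ratios $\Lambda_i$. For $a<a'<1$, the truncated variables $\Lambda_i1\{\Lambda_i\le N^{a'}\}$ have mean tending to one, by the law of large numbers under $\theta$. Their average has variance at most $N^{a'-1}$. So the likelihood ratio tends to one in $L^1$.

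Let $L$ be the length in the statement and put $K_n=\lfloor n^\kappa\rfloor$. By the definition of $\ell^*$, there are $\theta$ and $a<1$ with $L\,\KL(\theta,\theta_0)\le a\log(n)$ and $L\,\KL(\theta,\theta_1)\le a\kappa\log(n)$. Lay out $n^{1-o(1)}$ slots of length $L$, at distance $\lceil\log(n)^2\rceil$ from each other. Let $\Pb_K$ give $K$ uniformly chosen slots the parameter $\theta_1$. Let $\mathbb Q$ give $K_n-1$ uniformly chosen slots the parameter $\theta_1$, and one more the parameter $\theta$.

Conditioning on the $K_n-1$ slots shows that $\mathbb Q$ is within $o(1)$ of $\Pb_{K_n-1}$. Conditioning on the set of all $K_n$ slots shows that it is within $o(1)$ of $\Pb_{K_n}$. So $\hat K$ is wrong with probability at least $1/2-o(1)$ under one of these two mixtures, and hence under one of its components.

\subsection{Proof of Theorem \ref{Thm:Penalties}}

If all five inequalities hold, then $p_n\to0$ for small $\epsilon$. For large $n$ no anomaly is marginal, and Theorem \ref{Thm:Main} gives consistency.

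For the converse, let $\hat\theta_0=\theta_0$ and let $\xi>0$ be small. In Cases 3 and 4 we use $K=\lfloor n^\kappa\rfloor$ evenly spaced anomalies with parameter $(0,\sigma)$, where $\sigma=e^n$, and no outliers. Then $\D_k>\log(n)^2$, so consistency requires exact recovery in every case. We exhibit a fit which is cheaper than the true one with probability tending to one. Recall that the sample standard deviation of $l$ standard normal variables is independent of their mean, and is below $u\le1$ with probability at least $cu^{l-1}$.

\textbf{Case 1:} $\alpha<2l/(l-1)$. Take no anomalies of either kind. Some block $I$ of length $l$ has $\bar\sigma_I\le n^{-(1-\xi)/(l-1)}$. Then $\tilde\Cc(I)+\beta=2l\log\bar\sigma_I+l+\beta<0\le\sum_Ix_t^2$.

\textbf{Case 2:} $\alpha'<2$. In the same model, some $x_t^2$ exceeds $(2-\xi)\log(n)$, and this time is flagged.

\textbf{Case 3:} $\alpha'<2\kappa l/(l-1)$. Take $L_k=l+1$. In some anomaly, the first $l$ values of $\eta$ have mean in $[-1,1]$ and standard deviation below $K^{-(1-\xi)/(l-1)}$, and the last lies in $[2,3]$. Fitting the last observation as a point anomaly changes the cost by at most $\beta'-\frac{2l}{l-1}(1-\xi)\log K+O(1)<0$.

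\textbf{Case 4:} $l\alpha'<\alpha+2\kappa$. Take $L_k=l$. In some anomaly, one value of $\eta$ has modulus below $K^{-(1-\xi)}$ and the others lie in $[1,2]$. Replacing this window by $l$ point anomalies changes the cost by at most $l\beta'-\beta-2(1-\xi)\log K+O(1)<0$.

\textbf{Case 5:} $\alpha'>\alpha-2\nu$. Take $K=0$ and $\lfloor n^\nu\rfloor$ evenly spaced outliers of value $\log(n)$. Some $t\in O$ has $x_{t+1}^2\ge(2\nu-\xi)\log(n)$. Fitting the window $\{t,\dots,t+l-1\}$ changes the cost by at most $\beta-\beta'-x_{t+1}^2+O(\log\log n)<0$.

\section{Supplementary Material: Proofs of Lemmata}

We use Ville's inequality: a non-negative supermartingale $M_i$ with $M_0=1$ satisfies $\Pb(\sup_iM_i\ge z)\le1/z$. It implies that $\Eb\sup_iM_i^a\le1/(1-a)$ for $0<a<1$.

\pf{Lemma \ref{L:Geometry}} a) We have $\D=\log\cosh D$, where $D$ is the hyperbolic distance between the points $(\mu/\sqrt2,\sigma)$ and $(\mu'/\sqrt2,\sigma')$ of the upper half-plane. Up to scale, $D$ is Rao's distance \citep{AM}. The function $\log\cosh$ is increasing and convex on $[0,\infty)$, and $\cosh(2D)\le\cosh(D)^4$. The claim now follows from the triangle inequality for $D$.

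b) With $v=(1-\lambda)\sigma^2+\lambda\sigma'^2$, direct integration gives
\begin{equation}\label{eq:rho}
\rho_\lambda(\theta,\theta')=\frac{\sigma^{1-\lambda}\sigma'^\lambda}{\sqrt v}\exp\left(-\frac{\lambda(1-\lambda)(\mu-\mu')^2}{2v}\right).
\end{equation}
Since $\log(1+z)\le z$, this gives $\rho_{1/2}\le e^{-\D/2}$. The function $\lambda\mapsto\log\rho_\lambda$ is convex and vanishes at $0$ and $1$, which proves the first bound. Jensen's inequality gives $\KL\ge-2\log\rho_{1/2}\ge\D$.

c) The bounds on $\mu$ and $\sigma$ follow from $e^d-1=((\sigma-1)^2+\mu^2/2)/(2\sigma)$. The coefficients are $a_0=2\KL(\theta_0,\theta)$, $a_1=-2\mu/\sigma^2$ and $a_2=\sigma^{-2}-1$.

\pf{Lemma \ref{L:Maximal}} We use the method of mixtures \citep{Robbins}. Powers of maximised likelihood ratios are treated in this way by \citet{KK}, and invariant mixing measures are used by \citet{WR}. Here we mix over $\Pi(d\theta)=\sigma^{-2}d\mu\,d\sigma$, which is invariant under affine maps of the data.

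a) By invariance and Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}x^{x-1/2}e^{-x}$, every $\bar\theta$ and $z>0$ satisfy
\[
\int e^{-z\KL(\bar\theta,\theta)}\,\Pi(d\theta)=\sqrt{\frac\pi{2z}}\,\Gamma(z/2)\left(\frac{2e}z\right)^{z/2}\ge\frac1z.
\]
Put $\phi_t(\theta)=(f_\theta(y_t)/f_{\theta(t)}(y_t))^\lambda e^{c\D(\theta,\theta(t))}$. Taking $z=\lambda|I|$ and using (\ref{eq:KL}) for the sequence $y$, we get
\begin{equation}\label{eq:mix}
\frac1{|I|}\exp\left\{\tfrac\lambda2Z(I)+cH(I)\right\}\le\int\prod_{t\in I}\phi_t(\theta)\,\Pi(d\theta).
\end{equation}

Let $\lambda'=(1+\lambda)/2$, and fix $\omega<1$ with $\omega l_0(1-\lambda)>1$. By Lemma \ref{L:Geometry}b, we can choose $c$ so small that
\[
\Eb\,\phi_t(\theta)^{\lambda'/\lambda}\le1\qquad\text{and}\qquad\Eb\,\phi_t(\theta)\le\rho_\lambda(\theta,\theta(t))^\omega.
\]
For fixed $\theta$, split the product in (\ref{eq:mix}) into its independent parts to the left of $I_0$, on $I_0$, and to the right of $I_0$. By Ville's inequality, the maxima over $I$ of the two outer parts have bounded means. With $m=|I_0|$, the expectation in a) is thus at most
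\[
C\int\prod_{t\in I_0}\rho_\lambda(\theta,\theta(t))^\omega\,\Pi(d\theta)\le C\int\rho_\lambda(\theta,(0,1))^{\omega m}\,\Pi(d\theta),
\]
by H\"older's inequality and invariance. Integrating (\ref{eq:rho}) over $\mu$ bounds this by
\[
\frac C{\sqrt m}\int_0^\infty h(\sigma)^{\omega m}\sqrt v\,\frac{d\sigma}{\sigma^2},\qquad h(\sigma)=\frac{\sigma^{1-\lambda}}{\sqrt v},\quad v=(1-\lambda)\sigma^2+\lambda.
\]
For $m=l_0$ the integral is finite, since the integrand is of order $\sigma^{\omega l_0(1-\lambda)-2}$ at zero and $\sigma^{-\omega l_0\lambda-1}$ at infinity. Moreover, $h\le e^{-c(\sigma-1)^2}$ on $[1/2,2]$, and $h\le1-c$ elsewhere. So the integral is at most $C/\sqrt m$ for all $m\ge l_0$. The bound is therefore $C/m$ before multiplication by the factor $|I_0|=m$ in the statement, which proves a).

b) Apply a) to each of the boundedly many intervals $(a,b]$ with $a\le u\le b$ and $l_0\le b-a<2l_0$. Any longer interval $I$ contains one of the intervals $I_0=(u,u+2^jl_0]$ or $I_0=(u-2^jl_0,u]$, $j\ge0$, with $|I|\le4|I_0|$. There are at most $C\log(n)$ of these, and Markov's inequality completes the proof.

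\pf{Lemma \ref{L:Runs}} Matching the coefficients $a_1$ and $a_2$ shows that $q_v=\Cc(\cdot,\theta_v)+O(\delta^2)$ for some $\theta_v$ with $\D(\theta_v,\theta_0)\le C\delta^2$. Let $\lambda=1-\xi$ and $t\in I_k$. By Lemma \ref{L:Geometry} and $\delta^2\le\D_k/(\epsilon A)$,
\begin{equation}\label{eq:m1}
\Eb\,e^{\lambda[\Cc(y_t,\theta_k)-q_v(y_t)]/2}\le e^{C\delta^2}\rho_\lambda(\theta_v,\theta_k)\le e^{-\xi\D_k/4}.
\end{equation}
Also, uniformly in $\theta_k$,
\begin{equation}\label{eq:m2}
\Eb\,e^{\lambda[\Cc(y_t,\theta_k)-\log y_t^2]/2}=\frac1{\sqrt{2\pi}}\int|z+\mu_k/\sigma_k|^{-\lambda}e^{-\xi z^2/2}\,dz\le C.
\end{equation}
If $\D_k>c_0$, then $e^{-\xi\D_k/4}+Ce^{-\lambda\xi\beta''/2}\le e^{-c\min(\D_k,\beta)}$ for large $\beta_0$. So in both cases of the definition of $q_{k,v}$,
\[
\Eb\,e^{\lambda[\Cc(y_t,\theta_k)-q_{k,v}(y_t)]/2}\le e^{-c\min(\D_k,\beta)}.
\]
Part a) follows from Ville's inequality, applied to each vertex and in both directions from $u$.

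For b), note that $\Eb\,e^{q_v(y_t)-y_t^2}\le e^{C\delta^2}$ at typical times. The sets $I_k\setminus I$ and $I\setminus I_k$ consist of intervals with an end point at $s_k$ or $e_k$. On $F_0$, the sum over each such interval is at most the maximum over $v$ of the same sum with $q_v$ in place of $\Cc(\cdot,\hat\theta_0)$. Now apply Ville's inequality to each vertex, using (\ref{eq:m1}) inside $I_k$ and the last bound outside it.

\pf{Lemma \ref{L:Disjoint}} For fixed thresholds $z_i$, the probability that there are ordered disjoint $J_i\in\mathcal F_i$ with $T_i(J_i)\ge z_i$ for all $i$ is at most $\prod_i\Pb(\max_{\mathcal F_i}T_i\ge z_i)$. This is a simple case of disjoint occurrence \citep{BK}. To prove it, condition on the smallest right end point $u$ of a $J\in\mathcal F_1$ with $T_1(J)\ge z_1$. This event depends only on $y_1,\dots,y_u$, while the other intervals must lie to the right of $u$. Independence and induction give the product.

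Now take $z_i=\lfloor\max(T_i(J_i),0)\rfloor$, so that $\sum_iz_i\ge z-m$. Ignoring the indices with $z_i=0$, each such integer vector has probability at most
\[
\prod_iwe^{-\lambda z_i/2}\le w^me^{-(\lambda-\xi)(z-m)/2}\prod_ie^{-\xi z_i/2}.
\]
Summing over the vectors proves the lemma.

\pf{Lemma \ref{L:Events}} For the first part of $E_1$, apply Lemma \ref{L:Maximal}b, with $l_0=l$ and $\lambda=\lambda_l-\xi$, to the subsequence of typical times. For the second part, fix $b$ and combine Lemmata \ref{L:Maximal}b, \ref{L:Runs}a and \ref{L:Disjoint}. Together these give $\Pb(E_1^c)\le Cn\beta^2e^{-(\lambda_l-3\xi)\beta/2}$.

For $E_2$, use Lemma \ref{L:Maximal}b with $l_0=2$ and $\lambda=1/4$, the Gaussian tail bound, and $\Pb(|\chi^2_m-m|\ge2\sqrt{mz}+2z)\le2e^{-z}$ \citep{LM}. There are at most $n^2\le e^\beta$ intervals, so $\Pb(E_2^c)\le Ce^{-\beta}$ if the constant in $E_2$ is large. The first part of $E_5$ follows from Lemma \ref{L:Runs}a in the same way.

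The Gaussian tail and density bounds give $\Pb(E_3^c)\le2ne^{-(1-\xi)\beta''/2}+ne^{-\beta}$. Chernoff's bound $\Pb(\chi^2_m\ge z)\le\xi^{-m/2}e^{-(1-\xi)z/2}$, with $m\le3\xi\beta$, gives $\Pb(E_4^c)\le|O|e^{\epsilon\beta}e^{-(\beta-\beta')/2}$ for small $\xi$.

Finally, let $V_t$ be a summand in the second part of $E_5$. By (\ref{eq:m1}) and (\ref{eq:m2}),
\[
\Eb\,e^{-(1-\xi)V_t/2}\le8e^{-\beta}+Ce^{-(1-\xi)\beta''/2}\le Ce^{-(1-\xi)\beta''/2}\le1.
\]
Since $L_k\ge l$, Markov's inequality shows that this part fails with probability at most $CKe^{-(1-\xi)(l\beta''-\beta)/2}$. For small $\xi$, each of these bounds is at most $Cp_n$.

\pf{Lemma \ref{L:Pieces}} a) Let $|P|\ge2$, and let $\bar\theta$ be the sample parameter of $y$ on $P$. Then $Z(P)=2|P|\KL(\bar\theta,\theta^*)$, and the sum equals $2|P|\KL(\bar\theta,\theta)-Z(P)$. By Lemma \ref{L:Geometry}, this is at least $|P|\D(\theta,\theta^*)-2Z(P)$, and $Z(P)\le C\beta$ on $E_2$.

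If $P=\{t\}$, standardise so that $\theta^*=(0,1)$, and put $Q=\sigma^2+(\eta_t-\mu)^2$. Then $\Cc(\eta_t,\theta)\ge\log Q$, while
\[
e^{\D(\theta,\theta^*)}\le\frac{Q+1+\eta_t^2}{2\sigma}\le\frac Q{2\sigma}\left(1+\frac{1+\eta_t^2}{\sigma^2}\right)\le Qe^{C\beta}.
\]
The claim follows because $\eta_t^2\le\beta$.

b) On $E_2$, Lemma \ref{L:Geometry}c gives $|\sum_Py_t|+|\sum_P(y_t^2-1)|\le C(|P|\sqrt{d^*}+\sqrt{|P|\beta}+\beta)$. Now use the expansion of $\Cc(\cdot,\theta)$ in the same lemma.

c) If $t$ is flagged, then $z=(y_t-\hat\mu)/\hat\sigma$ satisfies $z^2>1+\log(\gamma+z^2)+\beta'$. Since $\gamma\ge e^{-\beta'}$, we get $z^2>1$, and hence $z^2>\beta'$. On $E_3\cap F_0$, this is impossible if $\D(\theta(t),\theta_0)\le c_0$, provided that $c_0$ is small and $A$ is large. It also implies $(y_t-\hat\mu)^2\ge y_t^2/e$, and so $\Bc(y_t)\ge\log y_t^2+\beta'$.

For the last claim, use convexity to choose a vertex $v$ with $\sum\Cc(y_t,\hat\theta_0)\ge\sum q_v(y_t)$, where the sums run over the unflagged times of $B$. Each flagged time has $\Bc(y_t)\ge q_{k,v}(y_t)+(1-\xi)\beta''$. Adding these bounds completes the proof.

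\end{document}
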